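# Optimistic Sampling Without Posterior Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the optimistic policies for Bayesian bandits introduced by O'Donoghue and Lattimore. Their main theorem says that, with a 1-sub-Gaussian prior and noise, playing such policies on $A$ arms for $T$ rounds incurs Bayesian regret at most $\sqrt{2AT\log A\,(1+\log T)}$. We give a short elementary proof, with the same constant, in which no posterior is computed and no pathwise concentration is needed. The inequality $\log u\le u-1$ bounds the posterior cumulant generating function by a non-negative loss of a running average, and the expected losses are bounded by a harmonic sum. This removes the central step of the earlier proof, which does not follow from the stated hypotheses. The corresponding bound for zero-sum matrix games takes one more line.

## 1 Introduction

Our subject is the stochastic multi-armed bandit with a known prior. The best-known Bayesian algorithm for it is Thompson sampling (TS), which plays each arm with its posterior probability of being best [1]. O'Donoghue and Lattimore [2] placed TS inside a convex set of *optimistic* policies, which also contains their variational Bayesian optimistic sampling (VBOS) policy. Their main result [2, Theorem 2] is a single regret bound for every algorithm that stays in this set. Sharper bounds are known for TS itself [3, 4], but they use probability matching, which other optimistic policies lack.

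The proof in [2] rests on a claim about posteriors: after $n$ pulls of an arm, whatever was observed, its posterior is sub-Gaussian with variance proxy $1/(n+1)$. Bounds of this type also drive related analyses for games [5] and Markov decision processes [6, 7]. A later refinement for VBOS [8] assumes a Gaussian model. The claim holds for standard Gaussian priors and noise, but it can fail for sub-Gaussian ones (§3).

We show that the theorem does not need this claim. The exploration bonus is controlled by a posterior cumulant generating function, and that function is the smallest posterior loss in an estimation problem. It is therefore at most the loss of any convenient estimator. We use a running average.

### 1.1 Contributions

1. We prove [2, Theorem 2] as stated, allowing correlated arms. The argument uses no pathwise posterior bound, no evaluation of a rate function and no Cauchy–Schwarz step.
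2. We give a two-point counterexample to the posterior bound used in [2], so the new proof also closes a gap.
3. We obtain the matrix game bound [2, Theorem 3], again with its original constant, from the same lemma.

### 1.2 Preliminaries

A vector of mean rewards $\mu\in\mathbb R^A$ is drawn from a prior $\phi$. Let $\mathcal F_t$ be the history of actions and rewards before round $t$, and write $\mathbb E^t$ and $\mathbb P^t$ for conditioning on it. In round $t$ the algorithm chooses an $\mathcal F_t$-measurable policy $\pi^t$ in the probability simplex $\Delta_A$. Given $(\mu,\mathcal F_t)$, the action $a_t$ has law $\pi^t$. The reward is $r_t=\mu_{a_t}+\eta_t$, where $\mathbb E[\eta_t\mid\mu,\mathcal F_t,a_t]=0$.

The prior and noise are *1-sub-Gaussian* if, for all $i$, $t$ and $s\in\mathbb R$,

$$
\mathbb E\,e^{s(\mu_i-\mathbb E\mu_i)}\le e^{s^2/2},
\qquad
\mathbb E\big[e^{s\eta_t}\mid \mu,\mathcal F_t,a_t\big]\le e^{s^2/2}.
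\tag{1}
$$

No independence is assumed among the coordinates of $\mu$, and the law of the noise may depend on $\mu$, the action and the past. The quantity to be bounded is

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)
=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i-r_t\Big).
$$

## 2 Optimistic policies and an estimation approach

We first bound the total uncertainty that an arbitrary algorithm encounters, and then turn this into a regret bound for optimistic algorithms. Complete proofs are in the appendix, and they use no result from the cited papers.

### 2.1 Bounding the cumulant generating function

The centered posterior cumulant generating function of arm $i$ is

$$
\Psi_i^t(\beta)=\log\mathbb E^t\exp\big(\beta(\mu_i-\mathbb E^t\mu_i)\big),
$$

which is almost surely finite by (1). Let $\ell(x)=e^x-1-x\ge0$. If $X-\beta\mu_i$ is $\mathcal F_t$-measurable, then $\log u\le u-1$ gives

$$
\Psi_i^t(\beta)=\log\mathbb E^te^{X}-\mathbb E^tX\le\mathbb E^t\ell(X).
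\tag{2}
$$

The right side is a plain conditional expectation, so the posterior disappears when we average over histories. Taking $X$ to be the scaled and shifted error of a running average, the $k$th pull of an arm contributes at most $\beta^2/(2k)$. Summing gives the following.

**Lemma 1.** *Under (1), every algorithm satisfies, for every $\beta>0$,*

$$
\mathbb E\sum_{t=1}^T\sum_{i=1}^A\pi_i^t\,\Psi_i^t(\beta)\le\frac{\beta^2}{2}A(1+\log T).
$$

### 2.2 The optimistic set

For a centered cumulant generating function $\Psi$, define the rate function and its inverse by

$$
\Psi^*(x)=\sup_{\beta\in\mathbb R}\big(\beta x-\Psi(\beta)\big),
\qquad
(\Psi^*)^{-1}(y)=\sup\{x:\Psi^*(x)\le y\},\quad y\ge0.
$$

This agrees with the ordinary inverse on $[0,\infty)$ wherever that exists. It is zero when $\Psi=0$, as in [2]. Since $\Psi^*(x)\le y$ implies $\beta x\le\Psi(\beta)+y$, we have

$$
\beta\,(\Psi^*)^{-1}(y)\le\Psi(\beta)+y\qquad\text{for all }\beta>0.
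\tag{3}
$$

**Definition 1** ([2])**.** The *optimism map* and the *optimistic set* in round $t$ are

$$
\mathcal G^t_\phi(\pi)=\sum_{i=1}^A\pi_i\Big(\mathbb E^t\mu_i+(\Psi_i^{t*})^{-1}(-\log\pi_i)\Big),
\qquad
\mathcal P^t_\phi=\Big\{\pi\in\Delta_A:\ \mathbb E^t\max_i\mu_i\le\mathcal G^t_\phi(\pi)\Big\}.
$$

Here and below, terms with $\pi_i=0$ are omitted.

TS plays $\pi_i=\mathbb P^t(i^\star=i)$, where $i^\star$ is the best arm under a fixed tie-breaking rule. VBOS plays a maximizer of $\mathcal G_\phi^t$. The next fact, from [2], is not used in the regret proof. We reprove it so that the application to these two algorithms is also self-contained.

**Lemma 2.** *The TS and VBOS policies belong to $\mathcal P^t_\phi$.*

### 2.3 Regret analysis

By (3), $\beta$ times the expected regret of an optimistic policy in one round is at most its entropy plus $\sum_i\pi_i^t\Psi_i^t(\beta)$. Lemma 1 and a choice of $\beta$ then give the main theorem.

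**Theorem 1** ([2, Theorem 2])**.** *Suppose (1) holds and $\pi^t\in\mathcal P_\phi^t$ for $t=1,\dots,T$. Then*

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le\sqrt{2AT\log A\,(1+\log T)}.
$$

The parameter $\beta$ appears only in the analysis, so the algorithm need not know $T$.

## 3 Connections and interpretations

**The original argument.** Let $n_i^t$ count the pulls of arm $i$ before round $t$. The proof in [2] begins by asserting that (1) implies

$$
\Psi_i^t(\beta)\le\frac{\beta^2}{2(n_i^t+1)}.
\tag{4}
$$

It then converts (4) into a bound on the inverse rate function, separates entropies from counts by Cauchy–Schwarz, and applies a pigeonhole lemma. The printed proof is brief because (4) is not proved.

In fact (4) can fail. Let the $\mu_i$ and the $\eta_t$ be independent uniform signs, so that (1) holds. Each reward is zero with probability $1/2$, whatever the value of $\mu$. Hence, under any algorithm, with probability $2^{-(t-1)}$ all rewards before round $t$ are zero and the posterior equals the prior. On this event

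$$
\Psi_i^t(\beta)=\log\cosh\beta=\beta^2/2+O(\beta^4).
$$

This violates (4) for small $\beta\neq0$ whenever $n_i^t\ge1$. Some arm has $n_i^t\ge(t-1)/A$, so no constant factor repairs it.

In our proof, the one-line inequality (2) replaces (4), and the conversion and Cauchy–Schwarz steps are not needed. The entropy bound and the harmonic sum are retained from [2]. Our proof of Lemma 2 uses the same Jensen step as [2], but omits its duality lemma for functions of Legendre type.

**K-learning.** Using a temperature $1/\beta$ common to all arms, and tuning it at the end, comes from the analysis of K-learning [6, 5]. That device alone would shorten the proof in [2], but would leave it dependent on (4). The new ingredient here is Lemma 1.

**Asymmetric loss.** The function $\ell$ is Varian's LINEX loss [9], whose Bayes estimators were studied by Zellner [10]. Equality holds in (2) when $\mathbb E^te^X=1$. Thus (2) expresses the classical fact that $\Psi_i^t(\beta)$ is the minimal posterior LINEX loss, just as the posterior variance is the minimal squared loss.

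**Frequentist estimators in Bayesian proofs.** Russo and Van Roy [11] analyze TS through confidence bounds that the algorithm never computes. Closer to our lemma, Sellke and Slivkins [12, Lemma 3.1] transfer concentration from the sample mean to posterior samples, on average over the data and up to universal constants. Lemma 1 applies this principle to cumulant generating functions without losing a constant. Indexing by pull number instead of by round is the standard reward-stack device [13].

## 4 Zero-sum two-player games

Now let $R\in\mathbb R^{m\times A}$ be drawn from $\phi$, with columns $R_j$ and value

$$
V^\star_R=\max_{\pi\in\Delta_A}\min_{\lambda\in\Delta_m}\lambda^\top R\pi.
$$

The history $\mathcal F_t$ records the rewards and both players' actions. In round $t$ the agent and the opponent choose $\mathcal F_t$-measurable policies $\pi^t\in\Delta_A$ and $\lambda^t\in\Delta_m$. Given $(R,\mathcal F_t)$, the entry $(i,j)$ is played with probability $\lambda_i^t\pi_j^t$, and the agent then receives $r_t=R_{ij}+\eta_t$. The Bayesian regret is $\mathbb E\sum_{t=1}^T(V_R^\star-r_t)$.

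For $v\in\mathbb R^m$, put $\Psi_j^t(v)=\log\mathbb E^t\exp\big(v^\top(R_j-\mathbb E^tR_j)\big)$. Following [2], a policy $\pi$ is optimistic in round $t$ if

$$
\mathbb E^tV_R^\star\le\inf_{\lambda\in\Delta_m,\ \tau>0}\ \sum_{j=1}^A\pi_j\Big(\lambda^\top\mathbb E^tR_j+\tau_j\Psi_j^t(\lambda/\tau_j)-\tau_j\log\pi_j\Big).
\tag{5}
$$

Lemma 1 holds for every algorithm, so it applies to the two players together, viewed as one algorithm on a bandit with $mA$ arms.

**Theorem 2** ([2, Theorem 3])**.** *Suppose the entries of $R$ and the noise satisfy (1), and each $\pi^t$ satisfies (5). Then, against any such opponent,*

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le\sqrt{2mAT\log A\,(1+\log T)}.
$$

## 5 Conclusion

The regret bound for optimistic policies follows from comparing the posterior with a running average under a non-negative loss. This proves the bandit and matrix game theorems of [2] under their stated hypotheses. We have not treated the further extension to constrained bandits [2, Theorem 4]. It would be interesting to see whether (2) can also replace the pathwise posterior bounds used there and for Markov decision processes [6, 7].

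## A Appendix

**Lemma 1.** *Under (1), every algorithm satisfies, for every $\beta>0$,*

$$
\mathbb E\sum_{t=1}^T\sum_{i=1}^A\pi_i^t\,\Psi_i^t(\beta)\le\frac{\beta^2}{2}A(1+\log T).
$$

*Proof.* Let $\hat\mu_i^t$ be the average of $n_i^t+1$ numbers: the prior mean $\mathbb E\mu_i$ and the $n_i^t$ rewards from arm $i$ before round $t$. Inequality (2) applies to

$$
X_i^t=\beta(\mu_i-\hat\mu_i^t)-\frac{\beta^2}{2(n_i^t+1)}.
$$

Fix an arm $i$ and $k\in\{1,\dots,T\}$, and put $s=\beta/k$. Let $I_u=\mathbf 1\{a_u=i,\ n_i^u<k-1\}$ indicate that round $u$ is among the first $k-1$ pulls of arm $i$. Whether or not a $k$th pull occurs, define

$$
Y_{ik}=s\Big(\mu_i-\mathbb E\mu_i-\sum_{u=1}^TI_u\eta_u\Big)-\frac{ks^2}{2}.
$$

If round $t$ is the $k$th pull of arm $i$, then $X_i^t=Y_{ik}$.

Since $\sum_uI_u\le k-1$,

$$
\mathbb E\,e^{Y_{ik}}\le\mathbb E\Big[e^{s(\mu_i-\mathbb E\mu_i)-s^2/2}\prod_{u=1}^Te^{I_u(-s\eta_u-s^2/2)}\Big]\le1.
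$$

For the last step, condition on $(\mu,\mathcal F_u,a_u)$ for $u=T,\dots,1$ in turn, and apply (1) to each factor. The noise is conditionally centered, so $\mathbb EY_{ik}=-\beta^2/(2k)$. Therefore

$$
\mathbb E\,\ell(Y_{ik})=\mathbb E\,e^{Y_{ik}}-1-\mathbb EY_{ik}\le\frac{\beta^2}{2k}.
$$

Finally,

$$
\mathbb E\sum_{t=1}^T\sum_{i=1}^A\pi_i^t\Psi_i^t(\beta)
\le\mathbb E\sum_{t=1}^T\ell(X_{a_t}^t)
\le\sum_{i=1}^A\sum_{k=1}^T\mathbb E\,\ell(Y_{ik})
\le\frac{\beta^2}{2}A(1+\log T).
$$

The first inequality uses (2) and the fact that $a_t$ has law $\pi^t$ given $(\mu,\mathcal F_t)$. The second holds because $\ell\ge0$ and each pair $(i,k)$ corresponds to at most one round. The third is $\sum_{k\le T}1/k\le1+\log T$. ∎

**Lemma 2.** *The TS and VBOS policies belong to $\mathcal P^t_\phi$.*

*Proof.* For each $i$ with $p_i=\mathbb P^t(i^\star=i)>0$, let $x_i=\mathbb E^t[\mu_i\mid i^\star=i]-\mathbb E^t\mu_i$. Restricting the expectation to $\{i^\star=i\}$ and applying Jensen's inequality gives $e^{\Psi_i^t(\beta)}\ge p_ie^{\beta x_i}$ for all real $\beta$. Thus $\Psi_i^{t*}(x_i)\le-\log p_i$, and so $x_i\le(\Psi_i^{t*})^{-1}(-\log p_i)$. Consequently

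$$
\mathbb E^t\max_i\mu_i=\sum_ip_i(\mathbb E^t\mu_i+x_i)\le\mathcal G_\phi^t(p).
$$

Hence the TS policy $p$ is optimistic, and so is any maximizer of $\mathcal G_\phi^t$. ∎

**Theorem 1.** *Suppose (1) holds and $\pi^t\in\mathcal P_\phi^t$ for $t=1,\dots,T$. Then*

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le\sqrt{2AT\log A\,(1+\log T)}.
$$

*Proof.* Fix $\beta>0$. We have $\mathbb E^tr_t=\sum_i\pi_i^t\mathbb E^t\mu_i$, and the entropy of $\pi^t$ is at most $\log A$. Optimism and (3) therefore give

$$
\beta\,\mathbb E^t\Big(\max_i\mu_i-r_t\Big)
\le\sum_i\pi_i^t\big(\Psi_i^t(\beta)-\log\pi_i^t\big)
\le\log A+\sum_i\pi_i^t\Psi_i^t(\beta).
$$

Sum over $t$, take expectations and apply Lemma 1:

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le\frac{T\log A}{\beta}+\frac{\beta}{2}A(1+\log T).
$$

The infimum of the right side over $\beta>0$ is the stated bound. ∎

**Theorem 2.** *Suppose the entries of $R$ and the noise satisfy (1), and each $\pi^t$ satisfies (5). Then, against any opponent with $\mathcal F_t$-measurable policies $\lambda^t$,*

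$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le\sqrt{2mAT\log A\,(1+\log T)}.
$$

*Proof.* Take $\lambda=\lambda^t$ and $\tau_j=1/\beta$ in (5), and note that $\mathbb E^tr_t=(\lambda^t)^\top(\mathbb E^tR)\pi^t$. With $e_1,\dots,e_m$ the standard basis of $\mathbb R^m$, the entropy bound and convexity of $\Psi_j^t$ give

$$
\beta\,\mathbb E^t(V_R^\star-r_t)
\le\log A+\sum_j\pi_j^t\Psi_j^t(\beta\lambda^t)
\le\log A+\sum_{i,j}\lambda_i^t\pi_j^t\,\Psi_j^t(\beta e_i).
$$

Here $\Psi_j^t(\beta e_i)$ is the centered posterior cumulant generating function of the entry $R_{ij}$, which is played with probability $\lambda_i^t\pi_j^t$. Lemma 1 with $mA$ arms yields

$$
\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le\frac{T\log A}{\beta}+\frac{\beta}{2}mA(1+\log T).
$$

Taking the infimum over $\beta>0$ completes the proof. ∎
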